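# Quantile Markov Decision Processes with an Unknown Disturbance Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhong and Brandeau showed that dynamic programming yields an optimal policy for every quantile of the cumulative reward of a Markov decision process, provided that the law of the disturbances is known and has finite support. We remove both conditions. From $\tilde O(T/\varepsilon^2)$ draws of the disturbance, where $T$ is the horizon, a polynomial-time algorithm returns for every level $\tau$ a policy whose $\tau$-quantile is at least the optimal quantile at level $\tau-\varepsilon\sqrt{\tau(1-\tau)}-\varepsilon^2$. There is no error on the reward scale and no assumption on the size, tails or smoothness of the rewards. The numbers of states and actions enter the sample size only through a logarithm. A lower bound shows that the sample size is optimal at every level, up to logarithmic factors. In contrast, dynamic programming under the empirical law can fail with a number of draws of order $T^2$.

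## 1. Introduction

A quantile Markov decision process (QMDP) asks for a policy that maximizes the $\tau$-quantile of the reward accumulated over $T$ periods. The main result of Li, Zhong and Brandeau (2022, Theorems 1–3) is a backward recursion that delivers the optimal value $v_0(s,\tau)$ and an optimal policy for all levels $\tau$ at once. It requires the exact law of the random disturbances, and that law must have finite support.

In applications the law is estimated from data. This is a particular difficulty for quantiles, because an arbitrarily small change in the law can move a quantile across the whole range of rewards. Without regularity assumptions, a guarantee has to be stated in terms of the level: the $\tau$-quantile of the computed policy should be at least the best quantile attainable at a slightly lower level. In this paper we determine, up to logarithms, how much data such a guarantee requires.

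### 1.1. Main Contributions

Throughout, $S$ and $A$ are the numbers of states and actions, and $\tilde O$ hides logarithmic factors.

**All quantiles from samples.** Let $\Delta(\tau)=\varepsilon\sqrt{\tau(1-\tau)}+\varepsilon^2$. From $\tilde O(T/\varepsilon^2)$ draws we compute values $\hat v$ and policies $\hat\pi$ such that, with high probability,
$$v_0(s,\tau-\Delta(\tau))\le \hat v(s,\tau)\le Q^{\hat\pi_{s,\tau}}_\tau[R]\le v_0(s,\tau)\qquad\text{for all } s,\tau,$$
where $R$ is the cumulative reward (Theorem 2). When disturbances are observed, each episode supplies $T$ draws. Then $\tilde O(1/\varepsilon^2)$ episodes suffice to optimize every quantile, which is the order needed to estimate the quantiles of one fixed policy by Monte Carlo.

**Optimality.** A level error $\Delta_0$ at level $\tau$ costs $\tilde O\big(T[\tau(1-\tau)/\Delta_0^2+1/\Delta_0]\big)$ draws, or $SA$ times as many calls to a simulator of a stationary model. Theorem 3 gives a matching lower bound for all $\Delta_0\le\min(\tau,1-\tau)/100$. The two bounds agree however long the horizon is relative to the accuracy.

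**Dynamic programming with shared samples.** Giving each period its own batch costs order $T^2/\varepsilon^2$ draws. Using one batch in all periods can overfit badly (Proposition 1). We instead correct a backward pass by a second pass, apply this correction recursively on blocks of periods, and let the two passes read the same stream of data with a lag.

### 1.2. Other Related Literature

Hau et al. (2023) gave a new proof of the quantile recursion and corrected some of its technical details. Hau et al. (2025) removed the need to know the transition law by a Q-learning method with an asymptotic convergence guarantee.

Finite-sample results for the quantile objective concern online learning. The regret bound of Alipour-Vaezi et al. (2026a) has a factor exponential in the horizon. The bound of Alipour-Vaezi et al. (2026b) has a term exponential in the inverse width of a plateau of the quantile function. Their learner must also explore, so those bounds are not directly comparable with ours.

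The closest result with sampling access is that of Chávez and Li (2026). They treat static risk measures defined by Lipschitz losses, with bounded costs and separate samples in each period. When the total cost is scaled to $[0,1]$, their bound is $\tilde O(T^2/\varepsilon^2)$ samples per state-action pair, times the squared Lipschitz constant. Quantiles fall outside their assumptions.

For expected reward, the cost of learning from a simulator has been studied by Azar et al. (2013), Sidford et al. (2018), Li et al. (2024) and Jin et al. (2024). A recent preprint (arXiv:2612.20059) obtains the optimal rate at all accuracies by a model-free method, for discounted and average rewards. These theorems charge for every state, whereas the augmented state of a QMDP ranges over a continuum. Models driven by observed exogenous disturbances are studied by Sinclair et al. (2023), and the general danger of reusing data adaptively by Dwork et al. (2015).

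Several of our ingredients are borrowed:

- Tracking the distance to a reward target is classical (Wu and Lin 1999, Gilbert et al. 2017).
- Estimating differences of value functions follows Sidford et al. (2018), and summing variances along a trajectory follows Azar et al. (2013).
- Rounding monotone value functions is in the spirit of Halman et al. (2014).
- Correction passes over time blocks, and lagged correction passes, are used for differential equations (Lions et al. 2001, Christlieb et al. 2010). Recursive error reduction is used in derandomization (Chattopadhyay and Liao 2024).
- The lower bound combines the self-loop construction of Azar et al. (2013) with the averaging argument of Auer et al. (2002).

### 1.3. Illustration of the Output

The output is a curve $\hat v(s,\cdot)$ that lies below the optimal quantile curve and above a horizontal shift of it. The shift narrows in the tails. For $\varepsilon=0.02$ it is $0.0104$ at the median and about $0.0024$ at $\tau=0.01$.

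Wherever the optimal curve is flat over the length of the shift, the policy is exactly optimal. In the two-period gambling game of Li, Zhong and Brandeau, the optimal curve takes the values $-70$, $30$, $50$ and $150$ on the four quarters of $(0,1)$. With $\varepsilon=0.02$, the learned policy is exactly optimal outside four intervals of length $0.0104$.

Section 2 describes the model and Section 3 states the results. Section 4 presents the algorithm, Section 5 gives extensions, and Section 6 concludes. The proofs are in the Appendix.

## 2. Markov Decision Process

The state and the cumulative reward are given by
$$s_{t+1}=f_t(s_t,a_t,w_t),\qquad R=\sum_{t=0}^{T-1}r_t(s_t,a_t,w_t).$$
A policy chooses $a_t$ as a measurable function of $s_0$, the past disturbances $w_0,\dots,w_{t-1}$ and an independent random seed. The policies that we construct need to observe only states and rewards.

### 2.1. Assumptions

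**Assumption 1.**

(a) There are $S<\infty$ states and $A<\infty$ actions.

(b) The disturbances $w_t$ are independent with a common unknown law $\mu$ on an arbitrary measurable space.

(c) The functions $f_t$ and $r_t$ are known and measurable, and $r_t$ is real-valued. The data are $n$ independent draws from $\mu$.

Laws that depend on the state, action or period are covered by enlarging $w$ (Section 5.1). No moment condition is placed on the rewards.

## 3. Quantile Markov Decision Process

### 3.1. Quantile Objective

For $\tau\in(0,1)$, let $Q_\tau[X]=\inf\{x:\mathbb P(X\le x)\ge\tau\}$. The definition gives
$$\mathbb P(X<z)<\tau\ \Longrightarrow\ z\le Q_\tau[X]\ \Longrightarrow\ \mathbb P(X<z)\le\tau.\tag{1}$$
The optimal value from $s_0=s$ is $v_0(s,\tau)=\sup_\pi Q^\pi_\tau[R]$. It is finite because $|R|\le\sum_t\max_{s,a}|r_t(s,a,w_t)|$. We set $v_0(s,\tau)=-\infty$ for $\tau\le0$.

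### 3.2. Value Function and Dynamic Programming

We augment the state with a *surplus* $y\in\mathbb R$, which starts at $-z$ when the reward target is $z$. In state $(s,y)$ the controller chooses a pair $(a,\bar y)$ with $\bar y\le y$ and moves to
$$\big(f_t(s,a,w_t),\ \bar y+r_t(s,a,w_t)\big).$$
The controller *succeeds* if $y_T\ge0$. Success implies $R\ge z$, and the two events coincide if no surplus is discarded. The option to discard keeps estimated value functions monotone.

For bounded measurable $V(s,y)$, define
$$P_tV(s,a,y)=\int V\big(f_t(s,a,w),\,y+r_t(s,a,w)\big)\,d\mu(w),\qquad \sigma_t^2[V]=P_t(V^2)-(P_tV)^2 .$$
A *step function* is right-continuous and piecewise constant in $y$, with finitely many pieces. A *value function* is a step function $V(s,y)$ that is nondecreasing in $y$. If $W(s,a,y)$ is a step function, then
$$\mathsf MW(s,y)=\max_a\max_{\bar y\le y}W(s,a,\bar y)$$
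is a value function. The *greedy policy* for $W_0,\dots,W_{T-1}$ picks a maximizer in $\mathsf MW_t$ in period $t$. The choice can be made measurably because there are finitely many pieces.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $\Delta(p)=\varepsilon\sqrt{p(1-p)}+\varepsilon^2$.

**Theorem 1 (Value Function Dynamic Programming).** *Algorithm 2 uses*
$$n=O\!\Big(T\,\log\frac{2SAT}{\varepsilon\delta}\,\Big[\frac1{\varepsilon^2}+\log^6(4T)\log\frac2\varepsilon\Big]\Big)\tag{2}$$
*draws, with an absolute implied constant. With probability at least $1-\delta$, it returns step functions $W_0,\dots,W_{T-1}$ and $V_0=\mathsf MW_0$ such that, for every initial state $(s,y)$:*

*(i) if some policy succeeds with probability $p$, then $V_0(s,y)\ge p-\Delta(p)/4$;*

*(ii) if the greedy policy succeeds with probability $p$, then $|V_0(s,y)-p|\le\Delta(p)/4$.*

### 3.3. Optimal Value and Optimal Policy

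Define
$$\hat v(s,\tau)=\sup\{z:\ 1-V_0(s,-z)\le\tau-\Delta(\tau)/2\}.$$
Let $\hat\pi_{s,\tau}$ be the greedy policy started at $(s,-\hat v(s,\tau))$. If the set is empty, then $\hat v(s,\tau)=-\infty$ and $\hat\pi_{s,\tau}$ is arbitrary.

**Theorem 2 (Optimal Value and Policy).** *With the sample size (2) and with probability at least $1-\delta$, simultaneously for all $s$ and all $\tau\in(0,1)$,*
$$v_0(s,\tau-\Delta(\tau))\ \le\ \hat v(s,\tau)\ \le\ Q_\tau^{\hat\pi_{s,\tau}}[R]\ \le\ v_0(s,\tau).$$
*In particular, if $v_0(s,\cdot)$ is constant on $[\tau-\Delta(\tau),\tau]$, then $\hat v(s,\tau)=v_0(s,\tau)$ and $\hat\pi_{s,\tau}$ is optimal.*

When $\mu$ has finite support, $v_0(s,\cdot)$ is left-continuous with finitely many pieces. For each $\tau$, the exact conclusion of Li, Zhong and Brandeau is therefore recovered once $\varepsilon$ is small enough.

To obtain a level error $\Delta_0$ at $\tau$, take $\varepsilon^2=\min\{\Delta_0^2/(4\tau(1-\tau)),\,\Delta_0/2\}$. This gives
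$$n=\tilde O\Big(T\Big[\frac{\tau(1-\tau)}{\Delta_0^2}+\frac1{\Delta_0}\Big]\Big).\tag{3}$$

The next theorem shows that (3) is tight. A *simulator call* at $(s,a)$ returns an independent sample of the next state and reward. The returned policy may use the full history of states, actions and rewards.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $T\ge2$, $\bar\tau=\min(\tau,1-\tau)$ and $0<\Delta_0\le\bar\tau/100$. Consider an algorithm that makes at most $N$ adaptive simulator calls. Suppose that on every stationary model with rewards in $\{-1,0,1\}$ and initial state $s_0$, it returns with probability at least $9/10$ a policy satisfying $Q_\tau[R]\ge v_0(s_0,\tau-\Delta_0)$. Then*
$$N\ge c\,\frac{SAT\,\bar\tau}{\Delta_0^2}.$$

One draw of $w$ can be produced by $SA$ simulator calls (Section 5.1). Theorem 3 therefore also gives $n\ge cT\bar\tau/\Delta_0^2$.

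### 3.4. Comparison with Dynamic Programming under the Empirical Law

The obvious alternative is to run backward induction with $\mu$ replaced by the empirical law of the data. This can waste almost a factor of $T$.

**Proposition 1.** *Let $H$ and $n$ be integers with $H\le n\le H^2/1000$. There is a model with $T=2H+2$, $S=2H^3+4$, $A=2$ and $R\in\{0,1\}$ in which $v_0(s_0,\tau)=1$ for all $\tau>1/2$, and for which the following holds with probability at least $9/10$ over $n$ draws. Every policy that maximizes $\mathbb P(R=1)$ under the empirical law, from every state and period, has true quantile $Q_\tau[R]=0$ for all $\tau\le0.99$.*

On this model, Theorem 2 reaches any fixed accuracy with $O(T\log^7T)$ draws.

## 4. Algorithms and Computational Aspects

The algorithm has a rounding unit $\zeta$, a bound $B$ and a confidence parameter $L$. Their values are given in (7). We write $\|\cdot\|$ for the supremum norm.

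### 4.1. A Single Update

An *update* in period $t$ takes a step function $W^\circ$, two value functions $V^\circ$ and $V$, and a batch $w^1,\dots,w^m$. With $D=V-V^\circ$, it computes
$$W^\circ(s,a,y)+\frac1m\sum_{i=1}^mD\big(f_t(s,a,w^i),\,y+r_t(s,a,w^i)\big)$$
and rounds to the nearest multiple of $\zeta$. The result $W$ is a step function. We call $V^\circ$ and $V$ the *arguments* of the update. The update is *accurate* if, at every $(s,a,y)$,
$$|W-W^\circ-P_tD|\le\sigma_t[D]\sqrt{L/m}+L\|D\|/m+\zeta.\tag{4}$$

**Lemma 1.** *Suppose the arguments are fixed and bounded by $B\ge\zeta$, and the batch is drawn independently from $\mu$. Then the update is accurate with probability at least $1-102\,SA\,(B/\zeta)\,e^{-L/5}$.*

### 4.2. Tables and Solvers

Let $I=\{l,\dots,h-1\}$ be an interval of periods. A *table* on $I$ is a family $(V_{t+1},W_t)_{t\in I}$ of value functions and step functions. Its *defect* is
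$$N_t=W_t-P_tV_{t+1},$$
which the algorithm does not know. A table is *greedy* if $V_t=\mathsf MW_t$ for $l<t<h$. For a greedy table we also put $V_l=\mathsf MW_l$, and we define the *gap*
$$g_t(s,y,a,\bar y)=V_t(s,y)-W_t(s,a,\bar y)\ge0.$$

A *run* on $I$ starts in some period $t_0\in I$ at some augmented state and follows some policy until time $h$. For a family $\phi=(\phi_t)$, let $\langle\phi\rangle$ be the expected sum of $\phi_t$ along the run, over $t_0\le t<h$. Functions of $(s,a,y)$ are evaluated at $(s_t,a_t,\bar y_t)$, and $\langle\sigma^2[D]\rangle$ is the expected sum of $\sigma_t^2[D_{t+1}]$. A greedy run has $\langle g\rangle=0$.

A *solver* takes a table $(V^\circ,W^\circ)$, not necessarily greedy, and a terminal value function $U$. It returns a greedy table $(V,W)$ with $V_h=U$. Its aim is to change the defect as little as possible.

**Definition 1.** The *scale* of a call to a solver is the least $\kappa\ge0$ such that $\|V_{t+1}-V^\circ_{t+1}\|\le\kappa$ for all $t\in I$ and, on every run,
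$$\langle\sigma^2[V-V^\circ]\rangle\le\kappa\,(\kappa+\langle g\rangle).\tag{5}$$
Here $g$ is the gap of the output. The solver has *quality* $(\rho,\lambda,\eta)$ if, in every call whose updates are all accurate, every run satisfies
$$\langle|N-N^\circ|\rangle\le\rho\kappa+\lambda\langle g\rangle+\eta,\tag{6}$$
where $N^\circ$ and $N$ are the defects of the input and the output.

The scale exists, because the set of admissible $\kappa$ is closed and contains $|I|^{1/2}\max_t\|V_{t+1}-V^\circ_{t+1}\|$. We build solvers in three ways.

- **One period.** For $I=\{t\}$, set $V_{t+1}=U$ and update $W^\circ_t$ with arguments $V^\circ_{t+1}$ and $U$.
- **Concatenation.** Split $I$ into consecutive blocks and call a solver on each, from the latest block to the earliest. The latest block has terminal function $U$. Each other block has terminal function $\mathsf MW_k$, where $k$ is the first period of the block solved just before it.
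- **Refinement**, written $\mathrm{Ref}(\mathcal X,\mathcal Y;m)$ for solvers $\mathcal X,\mathcal Y$ on $I$. It has three stages.
  1. Call $\mathcal X$ on $(V^\circ,W^\circ)$ and $U$, obtaining $(V',W')$.
  2. For each $t\in I$, update $W^\circ_t$ with arguments $V^\circ_{t+1},V'_{t+1}$ and batch size $m$, obtaining $\tilde W_t$.
  3. Call $\mathcal Y$ on $(V',\tilde W)$ and $U$, and return its output.

**Lemma 2.** *Let $0<\theta\le1/300$.*

*(a) The one-period solver with batch size at least $L/\theta^2$ has quality $(2\theta,\theta,\zeta)$.*

*(b) A concatenation of at most $K$ solvers of quality $(\rho,\lambda,\eta)$ has quality $(K\rho,\lambda,K\eta)$.*

*(c) Let $\mathcal X$ and $\mathcal Y$ have qualities $(\rho_1,\lambda_1,\eta_1)$ and $(\rho_2,\lambda_2,\eta_2)$, with $\rho_i\le1/300$ and $\lambda_i\le1/4$. Let $m\ge|I|L/\theta^2$ and $\bar\eta=\eta_1+\eta_2+|I|\zeta$. Then $\mathrm{Ref}(\mathcal X,\mathcal Y;m)$ has quality*
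$$(144\rho_1\rho_2+20\theta,\ \ \lambda_2+3\theta,\ \ 2\bar\eta).$$
*Moreover, if all updates are accurate and the call has scale $\kappa$, then its two subcalls have scales*
$$\kappa_1\le9\kappa+48\bar\eta,\qquad\kappa_2\le144(\rho_1+2\theta)\kappa+24\bar\eta .$$

Concatenation multiplies the relative error $\rho$ by $K$, and refinement essentially squares it. Alternating the two keeps $\rho$ fixed while the interval grows.

### 4.3. Algorithm for Solving QMDP

Let $K=\lceil\log_2 4T\rceil$, $d=\lceil\log_KT\rceil$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Then $d\le K$, $T\le K^d\le KT$ and $2^d\le2T$. Set
$$\zeta=\frac{\varepsilon^2}{6000\cdot6^J(6K)^d},\qquad B=8\cdot11^{J+d+1},\qquad L=5\ln\frac{1000\,SAB(J+1)T^2}{\zeta\delta}.\tag{7}$$
Both $B$ and $1/\zeta$ are polynomial in $T/\varepsilon$, so $L=O(\log(2SAT/\varepsilon\delta))$. Further, set
$$\rho_*=\frac1{300K^2},\quad\theta_*=\frac{\rho_*}{40},\quad m_*=\Big\lceil\frac L{\theta_*^2}\Big\rceil,\qquad \rho^{(i)}=\frac{2^{-i}}{300},\quad\theta^{(i)}=\frac{\rho^{(i)}}{40},\quad M_i=\Big\lceil\frac{TL}{(\theta^{(i)})^2}\Big\rceil.$$

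**Algorithm 1** (the solver $\mathcal G_j$, for an interval of at most $K^j$ periods).

1. If $j=0$, use the one-period solver with batch size $m_*$.
2. Otherwise, split the interval into at most $K$ blocks of at most $K^{j-1}$ periods each. Let $\mathcal C$ be the concatenation of $\mathcal G_{j-1}$ over these blocks.
3. Use $\mathrm{Ref}(\mathcal C,\mathcal C;K^jm_*)$.

**Algorithm 2** (QMDP from samples).

1. Let $\mathcal H_0=\mathcal G_d$ on $\{0,\dots,T-1\}$.
2. For $i=1,\dots,J$, let $\mathcal H_i=\mathrm{Ref}(\mathcal H_{i-1},\mathcal G_d;M_i)$.
3. Call $\mathrm{Ref}(\mathcal H_J,\mathcal H_J;M_J)$ on the zero table with $U(s,y)=\mathbf 1\{y\ge0\}$, and return its output.

The algorithm stops with failure if an argument of an update exceeds $B$ in norm.

It remains to say which draws each update uses. Number the draws $1,2,\dots$, and give each call a window of consecutive draws. In the refinements of Algorithm 2, the three stages use consecutive disjoint windows, and all updates of the second stage share one batch.

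In Algorithm 1 the windows overlap. Let $n_j$ be the window length of $\mathcal G_j$, with $n_0=m_*$, and put $m=K^jm_*$. Number the blocks $k=1,2,\dots$ from the latest to the earliest. Relative to the start of the window, block $k$ uses these draws:

| Stage | Draws |
|---|---|
| First call to $\mathcal G_{j-1}$ | $\big((k-1)n_{j-1},\ kn_{j-1}\big]$ |
| Updates (one shared batch) | $\big(kn_{j-1},\ kn_{j-1}+m\big]$ |
| Second call to $\mathcal G_{j-1}$ | $\big(kn_{j-1}+m,\ (k+1)n_{j-1}+m\big]$ |

Thus
$$n_j=(K+1)\,n_{j-1}+K^jm_*.\tag{8}$$
With disjoint windows the factor $K+1$ would be $2K$, and the bound would not be $T$ times a polylogarithm.

### 4.4. Complexity Analysis

We count arithmetic operations, comparisons and evaluations of $f_t$ and $r_t$ at unit cost.

**Proposition 2.** *Algorithm 2 uses the number of draws stated in (2) and performs at most $8(J+1)T^2$ updates. The arguments of each update depend only on draws that precede its batch. The running time is polynomial in $S$, $A$, $T$, $1/\varepsilon$ and $\log(1/\delta)$, and this bound does not depend on the rewards or on $\mu$.*

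## 5. Extensions

### 5.1. Laws That Depend on the State, Action or Period

Suppose the next state and reward have an unknown joint law that depends on $(s,a)$. Let $w=(w^{s,a})_{s,a}$ contain one sample from each of these laws, and let $f_t$ and $r_t$ read off the relevant component. One draw of $w$ costs $SA$ simulator calls. By (3) and Theorem 3, the number of simulator calls needed for level error $\Delta_0\le\bar\tau/100$ is
$$\frac{SAT\,\tau(1-\tau)}{\Delta_0^2},$$
up to logarithmic factors.

If the laws also depend on $t$, include one component for each $(t,s,a)$. Theorem 2 then holds with $n$ samples per triple. This covers the nonstationary model of Li, Zhong and Brandeau.

### 5.2. Infinite-Horizon QMDP

Suppose the rewards are bounded by $r_{\max}$ in absolute value and discounted by $\gamma<1$. Given $\xi>0$, choose $T$ so that $\gamma^Tr_{\max}/(1-\gamma)\le\xi$, and apply Theorem 2 to the rewards $\gamma^tr_t$. Truncation changes the total reward, and hence each quantile, by at most $\xi$. The policy $\hat\pi_{s,\tau}$, continued arbitrarily after period $T$, therefore has $\tau$-quantile at least the infinite-horizon optimum at level $\tau-\Delta(\tau)$, minus $2\xi$.

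## 6. Discussion

The all-quantiles theorem for QMDP survives without a known or finitely supported disturbance law. The only price is a shift in level, and the amount of data needed for a given shift is now known up to logarithmic factors.

We have not optimized the logarithms, the constants or the degree of the running time. The constants are large, so the algorithm as stated establishes a rate and is not meant for direct use. We also assume either observed disturbances or a simulator. It remains open whether the same rate can be reached when the learner has to explore.

## Appendix. Proofs

### A.1. Proof of Lemma 1

We use Bernstein's inequality (Boucheron et al. 2013, Chapter 2) in the following form. If $X$ has variance $\sigma^2$ and $|X-\mathbb EX|\le c$, then the mean of $m$ independent copies exceeds $\mathbb EX+\sigma\sqrt{2\ell/m}+2c\ell/(3m)$ with probability at most $e^{-\ell}$.

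Put $\ell=L/5$, $\xi=\zeta/8$ and $\kappa=\|D\|$. Fix $(s,a)$, and write $\hat{\mathbb E}$ for the batch average. Let $D_y(w)$ and $Z_y(w)$ be the values of $V-V^\circ$ and $V+V^\circ$ at $(f_t(s,a,w),\,y+r_t(s,a,w))$. Since $V$ and $V^\circ$ are both nondecreasing,
$$|D_y-D_{y'}|\le|Z_y-Z_{y'}|.$$

The function $y\mapsto\mathbb EZ_y$ is nondecreasing with values in $[-2B,2B]$. The preimages of the intervals $[k\xi,(k+1)\xi)$ therefore partition $\mathbb R$ into at most $34B/\zeta$ intervals. On one such interval $C$, fix a point $y_C$ and let
$$O=\min\Big\{2\kappa,\ \sup_{y\in C}Z_y-\inf_{y\in C}Z_y\Big\}.$$
By monotone convergence $\mathbb EO\le\xi$, and so $\mathbb EO^2\le2\kappa\xi$. For $y\in C$ we have $|D_y-D_{y_C}|\le O$. Hence the standard deviations satisfy $\mathrm{sd}(D_{y_C})\le\mathrm{sd}(D_y)+\sqrt{2\kappa\xi}$.

Apply Bernstein's inequality to $D_{y_C}$, $-D_{y_C}$ and $O$, with $c=2\kappa$. With probability at least $1-3e^{-\ell}$, for all $y\in C$,
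$$\begin{aligned}|(\hat{\mathbb E}-\mathbb E)D_y|&\le|(\hat{\mathbb E}-\mathbb E)D_{y_C}|+\hat{\mathbb E}O+\mathbb EO\\&\le\mathrm{sd}(D_y)\sqrt{2\ell/m}+2\sqrt{4\kappa\xi\ell/m}+\frac{8\kappa\ell}{3m}+2\xi\\&\le\mathrm{sd}(D_y)\sqrt{L/m}+\frac{\kappa L}m+\frac\zeta2 .\end{aligned}$$
The last step uses $\sqrt{4\kappa\xi\ell/m}\le\xi+\kappa\ell/m$. Rounding adds at most $\zeta/2$. A union bound over $C$ and $(s,a)$ finishes the proof. ∎

### A.2. Two Bounds along a Run

Let $D_l,\dots,D_h$ be bounded measurable functions of the augmented state, and put $e_t=D_t-P_tD_{t+1}$. For a run $x_{t_0},\dots,x_h$,
$$D_{t_0}(x_{t_0})=\mathbb ED_h(x_h)+\langle e\rangle,\qquad\langle\sigma^2[D]\rangle\le\mathbb ED_h(x_h)^2+2\max_t\|D_t\|\,\langle|e|\rangle.\tag{9}$$
The identity follows by telescoping. For the inequality, write
$$\sigma_t^2[D_{t+1}]=\big(P_t(D_{t+1}^2)-D_t^2\big)+\big(D_t^2-(P_tD_{t+1})^2\big).$$
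The first term telescopes, and the second is at most $2\max_t\|D_t\|\,|e_t|$.

Next, let $(V^\circ,W^\circ)$ be the input of a call with scale $\kappa$, and let $V$ and $g$ belong to its output. Suppose each $W^\circ_t$ is updated accurately with arguments $V^\circ_{t+1},V_{t+1}$ and batch size $m\ge|I|L/\theta^2$, where $\theta\le1$. Let $\tilde E_t$ be the expression inside the absolute value in (4). The Cauchy–Schwarz inequality and (5) give
$$\langle|\tilde E|\rangle\ \le\ \theta\,\langle\sigma^2[V-V^\circ]\rangle^{1/2}+\theta^2\kappa+|I|\zeta\ \le\ 2\theta\kappa+\theta\langle g\rangle+|I|\zeta.\tag{10}$$

### A.3. Proof of Lemma 2

**(a)** Here $N-N^\circ=\tilde E$, so the claim is (10) with $|I|=1$.

**(b)** Let $\kappa$ be the scale of the whole call. A run on one block can be extended greedily to time $h$. The extension adds no gap and adds nonnegative variance, so (5) holds on the block with the same $\kappa$. Each subcall therefore has scale at most $\kappa$.

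Now take a run on $I$. Conditional on the seed and the disturbances before it enters a block, its portion in that block is a run on the block. Apply (6) to each portion, take expectations and add.

**(c)** Let $(V,W)$ be the output, with gap $g$, and let $g'$ be the gap of $(V',W')$. For a given run write $\Gamma=\langle g\rangle$ and $\Gamma'=\langle g'\rangle$.

Let $E'$, $\tilde E$ and $E''$ be the changes in defect caused by the three stages. The table $(V',W')$ has defect $N^\circ+E'$. The table $(V',\tilde W)$ has defect $N^\circ+\tilde E$. The output has defect
$$N=N^\circ+\tilde E+E''.$$
Define
$$G=\tilde E+E''-E',\qquad b=(\rho_1+2\theta)\kappa_1+\rho_2\kappa_2+\bar\eta .$$
Apply (6) to the two subcalls and (10) to the second stage. Since $\lambda_1+\theta\le1/2$ and $\lambda_2\le1/2$, every run satisfies
$$\langle|G|\rangle\le b+\tfrac12(\Gamma+\Gamma').\tag{11}$$

*Step 1: the two passes are close.* Let $D_t=V_t-V'_t$. Then $D_h=0$ and
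$$D_t-P_tD_{t+1}=g_t-g'_t+G_t .$$
By (9) and (11),
$$-b+\tfrac12\Gamma-\tfrac32\Gamma'\ \le\ D_{t_0}(x_{t_0})\ \le\ b+\tfrac32\Gamma-\tfrac12\Gamma'.$$
The run that is greedy for $W$ gives $D_{t_0}(x_{t_0})\le b$. The run that is greedy for $W'$ gives $D_{t_0}(x_{t_0})\ge-b$. Hence $\|D_t\|\le b$ for all $t$. Substituting this back, every run satisfies
$$\Gamma'\le3\Gamma+4b,\qquad\Gamma\le3\Gamma'+4b.\tag{12}$$
By (9), (11) and (12),
$$\langle\sigma^2[D]\rangle\le2b\big(b+\tfrac32(\Gamma+\Gamma')\big)\le14b^2+12b\min(\Gamma,\Gamma').\tag{13}$$
Therefore $\kappa_2\le12b$.

*Step 2: the scale of the first pass.* We have $V'-V^\circ=(V-V^\circ)-D$, which has norm at most $\kappa+b$. By (5), (12) and (13),
$$\langle\sigma^2[V'-V^\circ]\rangle\le2\kappa(\kappa+3\Gamma'+4b)+28b^2+24b\Gamma'\le(6\kappa+24b)(6\kappa+24b+\Gamma').$$
Therefore $\kappa_1\le6\kappa+24b$.

*Step 3: the bound on $b$.* Insert both estimates in the definition of $b$, and use $\rho_1+2\theta\le1/100$ and $\rho_2\le1/300$. This gives $b\le6(\rho_1+2\theta)\kappa+b/2+\bar\eta$. As $b$ is finite,
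$$b\le12(\rho_1+2\theta)\kappa+2\bar\eta\le\kappa/8+2\bar\eta.$$
The stated bounds on $\kappa_1$ and $\kappa_2$ follow.

*Step 4: the quality.* By (10), (6) and (12),
$$\begin{aligned}\langle|\tilde E+E''|\rangle&\le2\theta\kappa_1+\theta(3\Gamma+4b)+\rho_2\kappa_2+\lambda_2\Gamma+\bar\eta\\&\le(18.5\,\theta+288\,\theta\rho_2+144\rho_1\rho_2)\kappa+(\lambda_2+3\theta)\Gamma+(1+104\,\theta+24\rho_2)\bar\eta .\end{aligned}$$
Since $\theta,\rho_2\le1/300$, this proves (c). ∎

### A.4. Proof of Proposition 2

*Order of the draws.* We show by induction that the input of each call depends only on draws before its window, and that its output depends only on draws up to the end of its window. This is clear for the refinements in Algorithm 2. In Algorithm 1, measure positions from the start of the window and consider block $k$.

- The first call needs only the input of $\mathcal G_j$ and the first call on block $k-1$, which ends at $(k-1)n_{j-1}$.
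- The updates need only the input of $\mathcal G_j$ and the first call on block $k$, which ends at $kn_{j-1}$.
- The second call needs the results of these two stages and the second call on block $k-1$. All of them end by $kn_{j-1}+m$.

This completes the induction. It also shows that the arguments of each update are determined before its batch.

*Number of draws.* Dividing (8) by $K^j$ and using $d\le K$ gives
$$n_d\le(d+1)(1+1/K)^dK^dm_*=O(TLK^6).$$
The total is $2\big[(J+1)n_d+\sum_{i=1}^JM_i\big]+M_J$. Since $M_i=O(4^iTL)$ and $4^J\le4/\varepsilon^2$, this gives (2).

*Running time.* The solver $\mathcal G_d$ makes $2^{d+1}-1$ updates per period. Algorithm 2 therefore makes fewer than $(J+1)2^{d+2}\le8(J+1)T$ updates per period.

Every argument other than $U$ is monotone with values in $\zeta\mathbb Z\cap[-B,B]$. So every argument has at most $2B/\zeta+1$ pieces per state. An update adds at most $2n(2B/\zeta+1)$ breakpoints to each function $W_t(s,a,\cdot)$. All functions thus have polynomial size, and both an update and the operator $\mathsf M$ can be computed by sorting breakpoints. ∎

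### A.5. Proof of Theorem 1

Steps 1–4 are deterministic. They ignore the stopping rule and assume only that every update returns a step function satisfying (4). Step 5 justifies this assumption.

*Step 1: qualities.* We claim that for $j\le d$, the solver $\mathcal G_j$ has quality
$$\big(\rho_*,\ (1+3j)\theta_*,\ (6K)^j\zeta\big).$$
Lemma 2(a) gives the case $j=0$. The inductive step follows from Lemma 2(b) and (c), because
$$K\rho_*\le\tfrac1{300},\qquad144K^2\rho_*^2+20\theta_*\le\rho_*,\qquad4K(6K)^{j-1}+2K^j\le(6K)^j,$$
and $(1+3d)\theta_*\le1/6000$.

Similarly, $\mathcal H_i$ has quality
$$\big(\rho^{(i)},\ 1/2000,\ 6^i(6K)^d\zeta\big).$$
Here we use $\rho_*\le1/1200$, which gives $144\rho^{(i-1)}\rho_*+20\theta^{(i)}\le\rho^{(i)}$. We also use $T\le(6K)^d$ and $1/6000+3\theta^{(i)}\le1/2000$.

In particular, $\mathcal H_J$ has quality $(\rho^{(J)},\,1/2000,\,\varepsilon^2/6000)$, with $\rho^{(J)}\le\varepsilon/300$. The final refinement has $\bar\eta\le\varepsilon^2/2000$ and quality $(1/300,\,1/1000,\,1/1000)$. All other refinements also have $\bar\eta\le1/2000$.

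*Step 2: the final call has scale at most 4.* Let $(V,W)$ be its output, $N$ its defect and $\kappa$ its scale. The input is zero, so $N^\circ=0$. For a run, let $p$ be its success probability, $\Gamma=\langle g\rangle$ and $\nu=\langle|N|\rangle$. Since $V_t-P_tV_{t+1}=g_t+N_t$, identity (9) reads
$$V_{t_0}(x_{t_0})=p+\Gamma+\langle N\rangle.\tag{14}$$
Let $b_0=\kappa/300+1/1000$, so that $\nu\le b_0+\Gamma/1000$. Greedy runs in (14) show that $-b_0\le V_t\le1+b_0$. By (9),
$$\langle\sigma^2[V]\rangle\le1+2(1+b_0)(\Gamma+\nu)\le1+2(1+b_0)b_0+3(1+b_0)\Gamma .$$
Hence $\kappa\le3(1+b_0)$. This gives $\kappa\le4$ and $b_0\le1$.

*Step 3: the error bound.* Write $\theta=\theta^{(J)}\le\varepsilon/12000$, and apply the notation of Section A.3 to the final refinement. Lemma 2(c) gives $\kappa_1\le37$ and $\kappa_2\le3\varepsilon$. The quality of $\mathcal H_J$ then gives
$$\langle|E''|\rangle\le\varepsilon^2/100+\Gamma/2000+\varepsilon^2/6000.$$
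Since $V'=V-D$, Minkowski's inequality and (5) for the second subcall give
$$\langle\sigma^2[V']\rangle^{1/2}\le\langle\sigma^2[V]\rangle^{1/2}+\kappa_2+\Gamma/2.$$
Insert this in the first inequality of (10), applied to the first subcall. As $N=\tilde E+E''$ and $T\zeta\le\varepsilon^2/6000$, we obtain
$$\nu\le\theta\,\langle\sigma^2[V]\rangle^{1/2}+\Gamma/4+\varepsilon^2/50 .$$

Now apply (9) to the functions $V_t-p$, which have norm at most 2. This gives
$$\langle\sigma^2[V]\rangle\le p(1-p)+4(\Gamma+\nu).$$
Using $2\theta\sqrt{\Gamma+\nu}\le(\Gamma+\nu)/4+4\theta^2$, we get
$$\tfrac34\nu\le\theta\sqrt{p(1-p)}+\tfrac12\Gamma+4\theta^2+\varepsilon^2/50 .$$
Therefore $\nu\le\Gamma+\Delta(p)/4$. Together with (14), this proves (i). Taking $\Gamma=0$ proves (ii).

*Step 4: all arguments are bounded by $B$.* Assign to each call the number $\beta=\max\{1,\kappa,\max_t\|V^\circ_{t+1}\|\}$, computed from its own scale and input. The final call has $\beta\le4$.

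Passing to a subcall of a concatenation does not increase $\beta$. In a refinement, Lemma 2(c) gives $\kappa_1\le10\beta$ and $\kappa_2\le3\beta$, and the input of the second subcall has norm at most $\beta+\kappa_1\le11\beta$. So passing to a subcall multiplies $\beta$ by at most 11.

Refinements are nested to depth at most $J+d+1$. Every argument of an update is an input or output value function of some call, so its norm is at most $2\beta$ for that call. This is at most $B$.

*Step 5: probability.* Consider the algorithm without its stopping rule. By Proposition 2, we may condition on the draws before the batch of any given update and apply Lemma 1. A union bound and (7) show that, with probability at least $1-\delta$, every update whose arguments are bounded by $B$ is accurate. The union bound does not require different updates to use disjoint batches.

On this event, suppose that some update has an argument of norm greater than $B$. Take the first such update in the order of execution. Complete the computation from there, replacing the result of this update and of each later one by some step function that satisfies (4) with the nominal batch size $m$. Such a function always exists: apply Lemma 1 with a large enough bound $B'$, then a large enough $L'$, and a batch size $m'$ with $L'/m'\le L/m$.

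All updates of the completed computation are accurate, so Step 4 bounds all its arguments by $B$. This is a contradiction. Hence the stopping rule is never triggered, all updates are accurate, and Steps 1–3 apply. ∎

### A.6. Proof of Theorem 2

Work on the event of Theorem 1. Fix $s$ and $\tau$, and let $F(z)=1-V_0(s,-z)$. This function is nondecreasing and left-continuous, so the set
$$\mathcal Z=\{z:F(z)\le\tau-\Delta(\tau)/2\}$$
is closed.

For $q\in[0,1]$ we have $\sqrt{q(1-q)}\le\sqrt{\tau(1-\tau)}+\sqrt{|q-\tau|}$ and $\varepsilon\sqrt{|q-\tau|}\le(\varepsilon^2+|q-\tau|)/2$. Hence
$$\Delta(1-q)/4=\Delta(q)/4\le\tfrac38\Delta(\tau)+\tfrac18|q-\tau|.\tag{15}$$

Let $z\in\mathcal Z$, and let $q$ be the failure probability of the greedy policy from $(s,-z)$. If $q\ge\tau$, then Theorem 1(ii) and (15) give
$$F(z)\ge q-\Delta(q)/4\ge\tau-\tfrac38\Delta(\tau),$$
which contradicts $z\in\mathcal Z$. So this policy has $\mathbb P(R<z)\le q<\tau$. By (1), $z\le Q_\tau[R]\le v_0(s,\tau)$.

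Thus $\mathcal Z$ is bounded above, and it contains $\hat v(s,\tau)$ whenever it is nonempty. This proves the second and third inequalities of the theorem.

For the first inequality, we may assume $\tau>\Delta(\tau)$. Take any policy $\pi$ and let $z=Q^\pi_{\tau-\Delta(\tau)}[R]$. By (1), $q=\mathbb P^\pi(R<z)\le\tau-\Delta(\tau)$. Run $\pi$ from $(s,-z)$ without discarding surplus. Theorem 1(i) and (15) give
$$F(z)\le q+\Delta(q)/4\le\tau-\tfrac78(\tau-q)+\tfrac38\Delta(\tau)\le\tau-\Delta(\tau)/2 .$$
So $z\le\hat v(s,\tau)$. Now take the supremum over $\pi$. ∎

### A.7. Proof of Theorem 3

Let $k=S-3$, $H=T-1$ and $c_H=1-(1-1/H)^H\in[0.63,1]$. From $s_0$, the process moves to a uniformly random state $i\in\{1,\dots,k\}$. The other two states, *special* and *ordinary*, are absorbing.

In state $i$, action $a$ leads to the special state with probability $p(i,a)/H$ and to the ordinary state with probability $(1-p(i,a))/H$. Otherwise the process stays at $i$. Draw actions $a_1^*,\dots,a_k^*$ independently and uniformly. Let $p(i,a)=p_1$ if $a=a_i^*$, and $p(i,a)=p_0$ otherwise. The parameters are chosen as follows.

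- If $\tau\le1/2$, set $c_Hp_0=\bar\tau+6\Delta_0$ and $c_Hp_1=\bar\tau-2\Delta_0$. Entering the special state pays $-1$.
- If $\tau>1/2$, set $c_Hp_0=\bar\tau-6\Delta_0$ and $c_Hp_1=\bar\tau+2\Delta_0$. Entering the special state pays $+1$.

All other rewards are zero. In both cases $p_0,p_1\in(0,1)$, and $R$ takes two values.

The absorption time does not depend on the actions or on $p$. A policy therefore determines, independently of $p$, a distribution $x_i$ of the action in use when absorption from $i$ occurs. Let $\bar x=k^{-1}\sum_ix_i(a_i^*)$. The lower value of $R$ has probability
$$\tau+6\Delta_0-8\Delta_0\bar x .$$
Taking $\bar x=1$ shows that $v_0(s_0,\tau-\Delta_0)$ is the higher value. A policy has the higher value as its $\tau$-quantile only if $\bar x>3/4$. The algorithm must therefore achieve $\mathbb E\bar x\ge0.675$.

The Kullback–Leibler divergence of one simulator call under $p_0$ from one under $p_1$ is at most
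$$\frac{(p_0-p_1)^2}{Hp_1(1-p_1)}\le\chi:=\frac{1000\,\Delta_0^2}{H\bar\tau},$$
because $|p_0-p_1|\le8\Delta_0/0.63$ and $0.98\,\bar\tau\le p_1\le0.81$.

Let $N_i$ be the number of calls at state $i$, and let $m=10N/k$. Since $\sum_iN_i\le N$, the average over $i$ of $\mathbb P(N_i>m)$ is at most $1/10$.

Fix $i$ and all $a_j^*$ with $j\ne i$. Stop the algorithm just before $N_i$ would exceed $m$. Let $Y_a=x_i(a)$ if the algorithm finishes without being stopped, and $Y_a=0$ otherwise. Let $N_{i,a}$ count the calls at $(i,a)$ made by the stopped algorithm.

Write $\mathbb E_a$ for the model with $a_i^*=a$, and $\mathbb E_0$ for the model with $p(i,\cdot)\equiv p_0$. The chain rule for divergence and Pinsker's inequality give
$$\mathbb E_aY_a\le\mathbb E_0Y_a+\sqrt{\chi\,\mathbb E_0N_{i,a}/2}.$$
Average over $a$, using $\sum_aY_a\le1$, $\sum_aN_{i,a}\le m$ and Jensen's inequality. Then average over $i$ and the other $a_j^*$. This yields
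$$0.675\le\mathbb E\bar x\le\frac1{10}+\frac1A+\sqrt{\frac{5N\chi}{kA}} .$$
Since $A\ge2$, we get $N\ge0.075^2\,kA/(5\chi)$. The theorem follows from $k\ge S/4$ and $H\ge T/2$. ∎

### A.8. Proof of Proposition 1

The hypothesis implies $n\ge H\ge1000$. Let $w=(i,u)$ be uniform on $\{1,\dots,H^3\}\times[0,1]$, and call $i$ its *label*. Put $\phi=H/(200n)$.

The states are $(\mathrm{look},j)$ and $(\mathrm{bet},j)$ for $0\le j\le H^3$, together with absorbing states *win* and *lose*. The initial state is $(\mathrm{look},0)$. The dynamics are as follows.

- In $(\mathrm{look},j)$ and in periods $t<H$, the action *draw* leads to *lose* if $u\le\phi$, and to $(\mathrm{look},i)$ otherwise.
- In $(\mathrm{look},j)$, the action *hold* leads to $(\mathrm{bet},j)$. So does either action when $t\ge H$.
- From $(\mathrm{bet},j)$, the process moves to *win* if $i=j$, and otherwise stays.

The only reward is paid in the last period. It equals 1 if the state is *win*, or if the state is a bet state and $u\le1/2$. Holding at once gives $\mathbb P(R=1)=1/2$, so $v_0(s_0,\tau)=1$ for $\tau>1/2$.

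Let $\hat p$ and $\hat\phi$ be the empirical frequencies of $u\le1/2$ and $u\le\phi$. By Hoeffding's and Markov's inequalities, with probability at least $9/10$ we have $\hat p\le2/3$ and $\hat\phi\le20\phi$. Assume that both hold.

Consider $(\mathrm{look},j)$ in a period $t<H$, where $j$ does not occur in the data. Under the empirical law, holding has value exactly $\hat p$.

Drawing and then holding does better. The new label has empirical probability at least $1/n$, and it has at least $H$ chances to recur. It therefore recurs with probability at least $1-(1-1/n)^H\ge H/(2n)$. The value of drawing is at least
$$(1-\hat\phi)\Big(\hat p+(1-\hat p)\frac H{2n}\Big)\ \ge\ \hat p+\frac H{6n}-\frac H{10n}\ >\ \hat p .$$
So the policy draws at every label that is absent from the data.

Under the true law, the first $H$ labels all miss the data except with probability $Hn/H^3\le0.001$. When they do, the policy keeps drawing until it loses or until period $H$. It therefore loses unless $u>\phi$ in each of the first $H$ periods. Hence
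$$\mathbb P(R=1)\le0.001+(1-\phi)^H\le0.001+e^{-5}<0.01,$$
and $Q_\tau[R]=0$ for all $\tau\le0.99$. ∎

## References

Alipour-Vaezi M, Zhong H, Tsui K-L, Khodadadian S (2026a) Optimistic reinforcement learning with quantile objectives. *AISTATS*, PMLR 300:3601–3609.

Alipour-Vaezi M, Zhong H, Khodadadian S (2026b) Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3):325–349.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Chattopadhyay E, Liao J-J (2024) Recursive error reduction for regular branching programs. *ITCS*.

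Chávez C, Li Y (2026) Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.

Christlieb AJ, Macdonald CB, Ong BW (2010) Parallel high-order integrators. *SIAM J. Sci. Comput.* 32(2):818–835.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015) Preserving statistical validity in adaptive data analysis. *STOC*.

Gilbert H, Weng P, Xu Y (2017) Optimizing quantiles in preference-based Markov decision processes. *AAAI*. arXiv:1612.00094.

Halman N, Klabjan D, Li C-L, Orlin J, Simchi-Levi D (2014) Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28(4):1725–1796.

Hau JL, Delage E, Ghavamzadeh M, Petrik M (2023) On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*. arXiv:2304.12477.

Hau JL, Delage E, Derman E, Ghavamzadeh M, Petrik M (2025) Q-learning for quantile MDPs: A decomposition, performance, and convergence analysis. *AISTATS*. arXiv:2410.24128.

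Jin Y, Karmarkar I, Sidford A, Wang J (2024) Truncated variance reduced value iteration. arXiv:2405.12952.

Li G, Wei Y, Chi Y, Chen Y (2024) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.* 72(1). arXiv:2005.12900.

Li X, Zhong H, Brandeau ML (2022) Quantile Markov decision processes. *Oper. Res.* 70(3):1428–1447. arXiv:1711.05788.

Lions J-L, Maday Y, Turinici G (2001) Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris Sér. I* 332(7):661–668.

Optimal model-free sample complexity for time-homogeneous MDPs (2026). Preprint, arXiv:2612.20059.

Sidford A, Wang M, Wu X, Yang LF, Ye Y (2018) Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.

Sinclair SR, et al. (2023) Hindsight learning for MDPs with exogenous inputs. *ICML*.

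Wu C, Lin Y (1999) Minimizing risk models in Markov decision processes with policies depending on target values. *J. Math. Anal. Appl.* 231(1):47–67.
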